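# Facets of the Robust Network Loading Problem under Hose Demand Uncertainty: A Short Proof and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the two facet theorems of Altın, Yaman and Pınar for the Network Loading Problem (NLP) with hose demands. The first concerns an edge whose deletion separates no commodity. The second concerns a cut with connected shores and positive traffic. One product inclusion proves the first theorem and reduces the second to a single cut, with or without upper bounds on the dual variables. The cut theorem has a tightness hypothesis, which must be read with "=" where the conference version prints "≥". We show that this hypothesis is also necessary. For such a cut, the only facets of the cut polyhedron that fail to lift are the unrounded capacity inequality, when it is a facet, and the nonnegativity facets in the single facility case.

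**Keywords:** *Network Loading Problem, hose model, robust optimization, polyhedral analysis, projection, facets.*

## 1 Introduction

The Network Loading Problem (NLP) asks for the cheapest way to install integer numbers of facilities on the edges of a graph so that the traffic between its terminals can be routed. In the hose model only a bound on the total traffic at each terminal is known, and one routing must serve every demand that respects these bounds.

Facets of network design polyhedra are often found by studying a single edge or a single cut (see the survey [5]). For deterministic demands, Agarwal [1] and Raack et al. [8] give conditions under which facets of a shrunken network remain facets of the original one. Mattia and Poss [7] study robust cutset facets in the space of the capacity variables. The closest work is that of Altın, Yaman and Pınar ([3], [4]; see also [2]). They formulate the hose problem without flow variables and obtain two lifting theorems, one for an edge and one for a cut.

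We prove both theorems from one observation: an edge whose dual variables all lie in $[\frac12,1]$ satisfies by itself every cut constraint in which it appears. The feasible set therefore lies between two Cartesian products, and this determines the affine hulls of the relevant faces. The edge theorem is a special case. The cut theorem needs only a proportional split and a shrunken copy of the same cube. We list no affinely independent points, solve for no unknown coefficients, and treat both versions of the formulation together. A separate argument then identifies exactly which facets of the cut polyhedron lift, again for connected shores and positive traffic.

Giving ample capacity to the edges that an inequality ignores is a standard device in this literature, and the behaviour of facets under projection is studied in general by Balas and Oosten [6]. We use no result from any of these papers. The conference version [3] states the theorems without proofs, and we were unable to consult the detailed proofs in [2] or in [4] and its supplement. We therefore cannot offer a line-by-line comparison, and individual steps may coincide with theirs.

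Section 2 describes the model and Section 3 proves the two theorems. Section 4 gives the converse, and Section 5 concludes.

## 2 Problem Definition

Let $G=(V,E)$ be an undirected graph and $W\subseteq V$ a set of terminals with bandwidths $b\in\mathbb R_+^W$. Each commodity $q\in Q$ has distinct ends $s(q),t(q)\in W$. The facility types $l\in L$, $L\neq\emptyset$, have capacities $C^l>0$, collected in a vector $C$. All data are rational. For $U\subseteq V$, let $\delta(U)$ be the set of edges with exactly one end in $U$, and let $b(U)=\sum_{i\in U\cap W}b_i$. A demand $d\in\mathbb R_+^Q$ is *admissible* if the commodities with an end at $i$ have total demand at most $b_i$, for every $i\in W$.

The formulation of [3] has, on each edge $e$, dual variables $\lambda^e\in\mathbb R^W$ and facility counts $y_e\in\mathbb Z^L$. Its constraints are

$$b\cdot\lambda^e\le C\cdot y_e,\qquad \lambda^e\in\mathbb R_+^W,\qquad y_e\in\mathbb Z_+^L\qquad\forall e\in E,\tag{1}$$

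$$\sum_{e\in\delta(U)}\bigl(\lambda^e_{s(q)}+\lambda^e_{t(q)}\bigr)\ge1\qquad\forall q\in Q,\ U\subset V:\ s(q)\in U,\ t(q)\notin U.\tag{2}$$

Let $F$ be the set of solutions, and let $F'$ consist of the solutions with all $\lambda^e_i\le1$. Put $P=\operatorname{conv}(F)$ and $P'=\operatorname{conv}(F')$. We assume that no cut in (2) is empty. Otherwise $F=\emptyset$, and the hypotheses of each theorem below exclude this case.

Throughout, $X$ stands for either $F$ or $F'$. For $A\subseteq E$, the *restriction* $X_A$ is the set of vectors $(\lambda^e,y_e)_{e\in A}$ satisfying those constraints of $X$ that involve only edges of $A$.

The *tight set* of an inequality in a set $Y$ consists of the points of $Y$ that satisfy it with equality. If $Y$ is full-dimensional, a valid inequality defines a facet of $\operatorname{conv}(Y)$ exactly when the affine hull of its tight set is a hyperplane.

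## 3 Polyhedral Analysis

**Lemma 1.** *Let $\emptyset\ne A\subseteq E$. Both $X$ and $X_A$ are full-dimensional. An inequality in the variables of $A$ defines a facet of $\operatorname{conv}(X)$ if and only if it defines a facet of $\operatorname{conv}(X_A)$.*

*Proof.* Consider the full-dimensional set

$$K=[\tfrac12,1]^W\times\{z\in\mathbb Z_+^L:\ C\cdot z\ge b(W)\}.$$

An edge with $(\lambda^e,y_e)\in K$ satisfies (1) and the upper bounds. It also contributes at least $1$ to each constraint (2) in which it appears. Hence $K^E\subseteq X$ and $K^A\subseteq X_A$, so both sets are full-dimensional. For the same reason,

$$X_A\times K^{E\setminus A}\ \subseteq\ X\ \subseteq\ X_A\times\mathbb R^N,\tag{3}$$

where $N$ is the number of variables outside $A$.

By (3), an inequality in the variables of $A$ is valid for $X$ exactly when it is valid for $X_A$. Its tight sets $Z\subseteq X$ and $Z_A\subseteq X_A$ satisfy the same inclusions as in (3). As $K$ is full-dimensional, taking affine hulls gives $\operatorname{aff}Z=\operatorname{aff}Z_A\times\mathbb R^N$. So $\operatorname{aff}Z$ is a hyperplane exactly when $\operatorname{aff}Z_A$ is. ∎

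### 3.1 Single Edge Restriction

Let $P_e$ be the convex hull of the pairs $(\lambda^e,y_e)$ satisfying (1) for the edge $e$. Define $P'_e$ in the same way with the bounds $\lambda^e_i\le1$ added.

**Theorem 1** ([3, Theorem 1]). *Let $e\in E$, and suppose that every cut in (2) contains an edge other than $e$. Then $\alpha\cdot\lambda^e+\beta\cdot y_e\ge\gamma$ defines a facet of $P_e$ (respectively $P'_e$) if and only if it defines a facet of $P$ (respectively $P'$).*

*Proof.* No constraint (2) involves only $e$, so $\operatorname{conv}(X_{\{e\}})$ is $P_e$ (respectively $P'_e$). Apply Lemma 1 with $A=\{e\}$. ∎

### 3.2 Cut Restriction

For $S\subset V$, say that a commodity *crosses* $S$ if exactly one of its ends is in $S$. Let $B(S)$ be the largest total admissible demand of the crossing commodities. By linear programming duality,

$$B(S)=\min_{\mu\in M}b\cdot\mu,\qquad M=\{\mu\in\mathbb R_+^W:\ \mu_{s(q)}+\mu_{t(q)}\ge1\ \text{ for all } q\text{ crossing }S\}.\tag{4}$$

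Truncating coordinates at $1$ preserves membership in $M$, so we may fix a minimizer $\mu^*\in[0,1]^W$.

When every pair of terminals on opposite shores forms a commodity, $B(S)$ equals the value $\min\{b(S),b(V\setminus S)\}$ used in [3]. That value is clearly an upper bound. If it is positive, it is attained by giving each such pair $\{i,j\}$ total demand $b_ib_j/\max\{b(S),b(V\setminus S)\}$. Our proofs use only (4), so they hold for any $Q$.

Define

$$F(S)=\Bigl\{y\in\mathbb Z_+^{\delta(S)\times L}:\ \sum_{e\in\delta(S)}C\cdot y_e\ge B(S)\Bigr\},\qquad P(S)=\operatorname{conv}(F(S)).$$

The set $F(S)$ is closed under adding unit vectors, so it is full-dimensional whenever it is nonempty.

**Theorem 2** ([3, Theorem 2], with equality in (H)). *Suppose that $S$ and $V\setminus S$ induce connected subgraphs and that $B(S)>0$. Let $\beta\cdot y\ge\beta_0$ define a facet of $P(S)$, and assume that*

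$$\text{for each } e\in\delta(S) \text{ there is } y\in F(S) \text{ with } \beta\cdot y=\beta_0 \text{ and } C\cdot y_e>B(S).\tag{H}$$

*Then the inequality defines a facet of $P$ and of $P'$.*

*Proof.* Put $A=\delta(S)$ and $B=B(S)$. Since $F(S)\neq\emptyset$ and $B>0$, the set $A$ is nonempty. By Lemma 1 it suffices to work in $X_A$. As both shores are connected, the only nonempty proper subsets $U$ of $V$ with $\delta(U)\subseteq A$ are $S$ and $V\setminus S$. So the constraints (2) that remain in $X_A$ say exactly that $\sum_{e\in A}\lambda^e\in M$.

*Step 1: $X_A$ projects onto $F(S)$.* (This identity is stated in [3].) Every point of $X_A$ satisfies

$$\sum_{e\in A}C\cdot y_e\ \ge\ b\cdot\sum_{e\in A}\lambda^e\ \ge\ B.\tag{5}$$

Conversely, given $y\in F(S)$, split $\mu^*$ in proportion to capacity:

$$\lambda^e=\frac{C\cdot y_e}{\sum_{g\in A}C\cdot y_g}\,\mu^*\qquad(e\in A).$$

These vectors lie in $[0,1]^W$, sum to $\mu^*\in M$, and satisfy $b\cdot\lambda^e\le C\cdot y_e$. Thus $(\lambda,y)\in X_A$. It follows that the inequality is valid for $X_A$, and that its tight set $Z_A$ in $X_A$ projects onto its tight set $T$ in $F(S)$.

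*Step 2: $\operatorname{aff}Z_A$ contains every $\lambda$-direction.* Fix $e\in A$, take $y$ from (H), and choose $\varepsilon\in(0,1]$ with $B+\varepsilon\, b(W)\le C\cdot y_e$. Set $\lambda^g=0$ for $g\in A\setminus\{e\}$, and let $\lambda^e$ range over the cube

$$(1-\varepsilon)\mu^*+\varepsilon\,[\tfrac12,1]^W.$$

By convexity this cube lies in $M\cap[0,1]^W$, and on it $b\cdot\lambda^e\le B+\varepsilon\,b(W)\le C\cdot y_e$. All these points $(\lambda,y)$ therefore belong to $Z_A$. Their differences span the directions of the variables $\lambda^e$.

The two steps give $\operatorname{aff}Z_A=\mathbb R^{A\times W}\times\operatorname{aff}T$. This is a hyperplane because $\operatorname{aff}T$ is one. ∎

## 4 Exceptional Inequalities

In [3], condition (H) is printed with $\beta\cdot y\ge\beta_0$ in place of $\beta\cdot y=\beta_0$. We regard this as a misprint, since the condition would then hold for every facet and the statement would be false.

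For example, take one edge joining two terminals, a commodity between them, $b=(1,1)$, and one facility type of capacity $1$. Then $y\ge1$ defines a facet of $P(S)=[1,\infty)$. In $P$ and $P'$, however, $y=1$ forces $\lambda_1+\lambda_2=1$, so the face has codimension two.

The next theorem lists all exceptions to the printed statement and shows that (H) cannot be weakened. Inequalities that differ by a positive factor are regarded as the same.

**Theorem 3.** *Suppose that $S$ and $V\setminus S$ induce connected subgraphs and that $B(S)>0$. Let $\beta\cdot y\ge\beta_0$ define a facet of $P(S)$. For $X=F$ and for $X=F'$, the following are equivalent.*

*(a) The inequality defines a facet of $\operatorname{conv}(X)$.*

*(b) It is not $\sum_{e\in\delta(S)}C\cdot y_e\ge B(S)$ and, if $|L|=1$, it is not a bound $y_e\ge0$.*

*(c) Condition (H) holds.*

*Proof.* Theorem 2 is the implication (c) ⇒ (a).

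(a) ⇒ (b). For each inequality excluded in (b), there is an edge $e$ such that $b\cdot\lambda^e=C\cdot y_e$ on the whole tight set in $X$. For the capacity inequality this follows from (1) and equality in (5). For the bound it follows from $0\le b\cdot\lambda^e\le C\cdot y_e=0$. Since $B(S)>0$, we have $b\neq0$, so this equation is independent of $\beta\cdot y=\beta_0$. The face is therefore not a facet.

(b) ⇒ (c). Suppose first that the inequality is a bound $y^l_g\ge0$. Then $|L|\ge2$. To satisfy (H) for an edge $e$, install sufficiently many facilities of a type other than $l$ on $e$, and nothing else.

Otherwise we use a standard exchange argument. A facet of the full-dimensional polyhedron $P(S)$ has a unique defining inequality. Hence for every $g\in\delta(S)$ and $l\in L$, some tight point of $F(S)$ has $y^l_g\ge1$. Moving one such facility from $g$ to any $e\in\delta(S)$ gives a point of $F(S)$, so $\beta^l_e\ge\beta^l_g$. By symmetry, $\beta^l_e$ does not depend on $e$.

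By uniqueness and (b), some tight point has total capacity greater than $B(S)$. Moving all its facilities to a prescribed edge $e$ keeps it feasible and tight, which proves (H). ∎

As an illustration, we obtain the familiar divisibility criterion for the cutset inequality in this model.

**Corollary 1.** *Let $S$ be as in Theorem 3 and let $L=\{1\}$. The inequality $\sum_{e\in\delta(S)}y_e\ge\lceil B(S)/C^1\rceil$ defines a facet of $P$ (respectively $P'$) if and only if $B(S)/C^1$ is not an integer.*

*Proof.* Put $k=\lceil B(S)/C^1\rceil\ge1$. The inequality is valid for $F(S)$ and is tight at $k$ times each unit vector, so it defines a facet of $P(S)$. It is not a nonnegativity bound, and it is the capacity inequality exactly when $kC^1=B(S)$. Apply Theorem 3. ∎

## 5 Conclusion

The product inclusion (3) shows that the facets supported on a set of edges depend only on the constraints contained in that set. This gives the edge theorem of Altın, Yaman and Pınar at once, and their cut theorem after two elementary steps. For a cut with connected shores and positive traffic, one can decide whether a facet of $P(S)$ lifts by comparing it with the two exceptional forms in Theorem 3, without constructing any tight points.
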